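\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\Na}{N_{\mathrm{aff}}}
\newcommand{\Nq}{N_{\mathrm{quad}}}
\newcommand{\Fam}{\mathcal{A}}

\title{Bisection under unknown coupling:\\ sharp sign-query complexity of quadratics and linear systems}
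\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sign query returns the signs of the $n$ components of a gradient or residual.
On separable problems each query halves the error. We show that unknown coupling
between the coordinates costs only an additive term, and we determine that term.
For an unknown linear system with condition number at most $\kappa$, a
deterministic algorithm finds $K$ binary digits of every coordinate of the
solution with $K+O(n\log(n\kappa K))$ queries. Symmetry, definiteness and
diagonal dominance are not needed. At high accuracy the additive term is optimal
up to an absolute factor, even for randomised algorithms on positive definite
quadratics. For general systems the coefficient of $\log_2K$ lies between $n-1$
and $n$. On sufficiently ill-conditioned quadratics, nearly $n\log\kappa$ queries
are needed already at inverse polynomial accuracy. The leading term $K$ is also
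attained for every smooth strongly convex function with Lipschitz Hessian, and
near nondegenerate roots of smooth nonlinear systems.

\medskip\noindent\textbf{Keywords} Sign-based optimisation $\cdot$
Multidimensional bisection $\cdot$ Oracle complexity $\cdot$ Cutting planes
$\cdot$ Lower bounds

\smallskip\noindent\textbf{Mathematics Subject Classification (2020)}
90C25 $\cdot$ 90C60 $\cdot$ 65H10 $\cdot$ 65K05
\end{abstract}

\section{Introduction}\label{sec:intro}

Bisection turns one sign into one binary digit. A vector of $n$ signs can at
best supply one digit of each of $n$ coordinates. Anikin, Gornov, Zarodnyuk and
Gasnikov~\cite{AGZG} show that greedy box splitting reaches this limit when every
partial derivative has the sign of the corresponding coordinate error. They also
show how restrictive that is. On a quadratic, halving the box is safe from all
starts only if the Hessian is diagonal. Overlapping boxes extend the guarantee
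to strictly generalised diagonally dominant Hessians and no further. They
converge more slowly and need a bound on the coupling in advance.

These results concern one method. We ask what the \emph{oracle} permits: how many
sign vectors does a problem cost when its coupling is arbitrary and unknown?

\subsection{A two-dimensional illustration}
Let $\nabla f(x)=H(x-x^*)$ and substitute $x=Pz$, where $|a|,|\hat a|\le1/2$ and
\[
 H=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad
 P=\begin{pmatrix}1&-\hat a\\-\hat a&1\end{pmatrix},\qquad
 HP=\begin{pmatrix}1-a\hat a&a-\hat a\\a-\hat a&1-a\hat a\end{pmatrix}.
\]
The oracle now reports the signs of $HP(z-z^*)$. If $\hat a=a$, these are the
signs of $z-z^*$, and halving works in the variable $z$. Otherwise a relative
coupling $\theta=|a-\hat a|/(1-a\hat a)$ remains. Overlapping boxes absorb it and
deliver $K$ digits in $K+O(1+\theta K)$ steps. Estimating $a$ to within $\theta$
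takes about $\log(1/\theta)$ further queries. The choice $\theta=1/K$ gives a
total of $K+O(\log K)$.

Two questions remain. In dimension $n$ there are about $n^2$ couplings, and
estimating them one at a time uses only one of the $n$ bits in each answer. Can
the other bits be used before any good coordinates are known? And since only $x^*$
is wanted, must an algorithm pay for the couplings at all?

\subsection{Results and their scope}
Both questions have the answer yes. Let $N$ be the least number of sign-vector
queries that locates $x^*\in[-1,1]^n$ to within $2^{-K}$ in the maximum norm,
when the Hessian is unknown and has condition number at most $\kappa$. Our main
result (Theorem~\ref{th:sharp}) is
\begin{equation}\label{eq:main}
 N=K+\Theta(n\log\kappa+n\log K).
\end{equation}
It holds with absolute constants for all $n\ge2$, $\kappa\ge8$ and
$K\ge C(n^2\log\kappa)^2$. It is the same for deterministic and randomised
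algorithms, and the same for positive definite quadratics and general linear
systems.

The upper bound $K+O(n\log(n\kappa K))$ holds for all parameters
(Theorem~\ref{th:upper}). It rests on a procedure that learns $n$ independent
hyperplanes in $\R^n$ with $O(n)$ queries per digit. The term $\log K$ cannot be
avoided even if the Hessian is known to lie in an arbitrarily small neighbourhood
of the identity. For general systems we determine its coefficient to within one
(Theorem~\ref{th:coefficient}). A separate argument shows that nearly
$n\log\kappa$ queries are needed already for $O(\log n)$ digits, once $\kappa$
exceeds a fixed power of $n$ (Theorem~\ref{th:moderate}). Exact gradients behave
differently, since $n+1$ of them determine any quadratic up to a constant.
Finally, $K+O(n\log K)$ queries, plus a term independent of $K$, suffice for every
smooth strongly convex function with Lipschitz Hessian
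(Theorem~\ref{th:nonlinear}).

We count queries, not arithmetic. Our algorithms use exact real arithmetic and
centroids of convex bodies, know the class parameters, and may query outside the
initial box. The lower bounds allow the same freedom.

\subsection{Relation to existing methods}
The closest work is~\cite{AGZG}. We use its oracle, its splitting step and its
retention argument, and we address its question of how a valid matrix bound can
be learned \cite[Sect.~8]{AGZG}. Its lower bound is $K$, proved for a known
identity Hessian. In one dimension, overlapping bisection is the
$\beta$-encoder of Daubechies, DeVore, G\"unt\"urk and
Vaishampayan~\cite{DDGV}. The optimality of scalar bisection is
classical~\cite{Sikorski}, and generalised bisection methods based on
topological degree also work with sign vectors~\cite{Kearfott,Vrahatis}. The
linear rates for sign descent in~\cite{KNS,LMHG} use gradient magnitudes in the
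step length, and their contraction factors deteriorate with dimension and
conditioning. Curvature has also been estimated from
comparisons~\cite{Wang}, with approximate stationarity as the goal.

Bei, Chen and Zhang~\cite{BCZ} solve linear programs with hidden constraints by
making cuts in the space of coefficients. They observe that the problem is
efficiently solvable when all violated constraints are reported. We take from
them the idea of cutting in coefficient space, and combine it with the
centre-of-gravity method~\cite{Levin,Newman} and maximal-volume
selection~\cite{GT}. Learning row by row would give an additive term of order
$n^2\log(n\kappa K)$. Our contribution to the upper bound is a choice of query
that cuts a constant fraction of all rows at once.

Basu, Kerger and Molinaro~\cite{BKM} prove lower bounds quadratic in the
dimension for single-bit queries about separating hyperplanes of general convex
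sets. Our instances have only $n$ fixed hyperplanes. Braverman, Hazan, Simchowitz
and Woodworth~\cite{BHSW} show that quadratics need nearly $n$ exact gradients,
and we adapt their Wishart argument in Lemma~\ref{lem:wishart}. The term $\log K$
in~\eqref{eq:main} is analogous to the cost of unknown parameters in universal
coding~\cite{Rissanen}. We know of no earlier lower bound for sign vectors that
contains either additive term of~\eqref{eq:main}.

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:learn}
and~\ref{sec:halving} give the algorithms, and Sects.~\ref{sec:lower}
and~\ref{sec:moderate} the lower bounds. The main text explains the arguments;
the appendices contain the complete proofs.

\section{The oracle and the splitting step}\label{sec:model}

\subsection{Notation and complexity}
Throughout, $n\ge2$ and $K\ge2$ are integers, $\|\cdot\|$ is the Euclidean or
spectral norm, $\cond A=\|A\|\|A^{-1}\|$, and $\log$ is the natural logarithm.
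Constants are absolute unless stated otherwise.

A sign query to $F:\R^n\to\R^n$ at a point $x\in\R^n$ returns
$s\in\{-1,+1\}^n$ with $s_iF_i(x)\ge0$ for all $i$. The upper bounds hold however
zeros are resolved. The lower bounds hold even if zeros are reported.

\begin{definition}[query complexity]\label{def:N}
Let $\Na(n,\kappa,K)$ be the least budget with which an adaptive algorithm
returns $\hat x$ with $\ninf{\hat x-x^*}\le2^{-K}$ for every
\[
 F(x)=A(x-x^*),\qquad \cond A\le\kappa,\qquad \ninf{x^*}\le1.
\]
Define $\Nq(n,\kappa,K)$ in the same way with $A$ symmetric positive definite,
so that $F$ is the gradient of a strongly convex quadratic.
\end{definition}
Clearly $\Nq\le\Na$. All our upper bounds are attained by deterministic
algorithms. All our lower bounds hold for randomised algorithms with a fixed
budget and success probability at least $1/2$ on each instance. The results are
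therefore valid under either reading of the definition.

\subsection{Retention for a dominant matrix}
For $\sigma>0$ and $0\le\theta<1$, call a square matrix $B$
\emph{$(\sigma,\theta)$-dominant} if $B_{ii}\ge\sigma$ and
$\sum_{j\ne i}|B_{ij}|\le\theta B_{ii}$ for all $i$. Considering the largest
coordinate of $u$ gives
\begin{equation}\label{eq:inverse}
 \ninf{Bu}\ge(1-\theta)\sigma\ninf{u}.
\end{equation}
Box splitting with contraction $\beta\in[1/2,1)$ is the iteration
\begin{equation}\label{eq:split}
 z_0=0,\qquad z_{k+1}=z_k-(1-\beta)R_ks_k,\qquad R_k=\beta^kR_0,
\end{equation}
where $s_k$ is a vector of signs. All its iterates satisfy $\ninf{z_k}\le R_0$.

\begin{lemma}[retention {\cite[Sect.~5.3]{AGZG}}]\label{lem:retain}
Let $B$ be $(\sigma,\theta)$-dominant with $\theta\le2\beta-1$. Suppose that
$\ninf{z_k-z^*}\le R_k$ and
\[
 s_{k,i}\,(B(z_k-z^*))_i\ge-(2\beta-1-\theta)\sigma R_k\qquad\text{for all }i.
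\]
Then $\ninf{z_{k+1}-z^*}\le R_{k+1}$.
\end{lemma}
\begin{proof}
Put $u=z_k-z^*$. If $|u_i|\le(2\beta-1)R_k$, either sign leaves an error of at
most $\beta R_k$. Otherwise $\sgn(u_i)(Bu)_i>(2\beta-1-\theta)\sigma R_k$. This
forces $s_{k,i}=\sgn u_i$, and the new error is
$\bigl||u_i|-(1-\beta)R_k\bigr|\le\beta R_k$.
\end{proof}
Since $\log_2(1+\theta)\le3\theta/2$, the number of steps per digit satisfies
\begin{equation}\label{eq:perdigit}
 1/\log_2(1/\beta)\le1+3\theta\qquad\text{for }\beta=(1+\theta)/2,\quad0\le\theta\le1/4.
\end{equation}

\section{Learning all rows at once}\label{sec:learn}

Let $a_1,\dots,a_m\in\R^m$ be unknown vectors of norm at most $1$, forming the
rows of a matrix $\bar A$. A \emph{homogeneous oracle with tolerance $\tau$}
answers a query $q\ne0$ with signs satisfying $s_i\ip{a_i}{q}\ge-\tau\|q\|$ for
all $i$. We want a basis in which $\bar A$ is almost diagonal.

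\begin{lemma}[half of the rows]\label{lem:half}
Let $0<\eta\le\sigma\le1$ and $0<\tau\le\eta\sigma/(3200m^5)$, and let the least
singular value of $\bar A$ be at least $\sigma$. With $O(m\log(1/\tau))$ queries,
a deterministic algorithm finds a set $J$ with $|J|\ge m/2$ and vectors $b_i$
such that $\dist(a_i,\R b_i)\le\eta$ for all $i\in J$.
\end{lemma}

Each row has a convex set of candidates, with centroid $b_i$. A query is useful
for row $i$ if it is nearly orthogonal to $b_i$ but not to the whole set. It is
tempting to make the query orthogonal to as many centroids as possible, but the
sets may then all be thin in the remaining direction. We take a \emph{random half}
of a well-separated family of centroids. An unfinished row has a candidate
with a component along some other centroid, or outside the span of the family.
With probability at least $1/4$ the row is selected and that component survives.
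If no large well-separated family exists, most centroids lie near a subspace of
small dimension. Most true rows are far from that subspace, so a query orthogonal
to it is useful instead.

\begin{theorem}[a diagonalising basis]\label{th:learn}
Let $0<\sigma\le1$, $0<\eta\le\sigma/(4m)$ and
$0<\tau\le\eta\sigma^2/(3200m^5)$. Suppose that
\begin{equation}\label{eq:sing}
 \|\bar Aq\|^2\ge(\sigma^2+m\eta^2)\|q\|^2\qquad(q\in\R^m).
\end{equation}
With $O(m\log(1/\tau))$ queries, a deterministic algorithm finds unit vectors
$p_1,\dots,p_m$ such that $\ip{a_j}{p_j}\ge\sigma$ for all $j$ and
$|\ip{a_i}{p_j}|\le\eta$ for all $i\ne j$.
\end{theorem}

We recurse on the common null space of the rows supplied by
Lemma~\ref{lem:half}. The recursion returns a dominant matrix for the other rows,
and each missing basis vector is then found by box splitting. The dimensions
decrease geometrically, and the accuracy $\eta$ is not degraded between levels.
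Appendix~\ref{app:learn} proves both statements.

\section{Halving under unknown coupling}\label{sec:halving}

\subsection{Linear systems and quadratics}
Adding one coordinate makes an affine system homogeneous.
Theorem~\ref{th:learn} then supplies coordinates in which
Lemma~\ref{lem:retain} applies. We allow slightly wrong signs, in order to cover
nonlinear maps as well.

\begin{proposition}[learning followed by splitting]\label{prop:robust}
Let $0<\theta\le1/4$ and $\xi=\xi(\theta)=10^{-7}\theta(n+1)^{-10}\kappa^{-3}$.
Let $\|A\|=1$, $\cond A\le\kappa$ and $\ninf{x^*}\le1$. Suppose that the answer
$s$ at every $x$ with $\|x\|\le1/\xi$ satisfies
\begin{equation}\label{eq:robust}
 s_i\,(A(x-x^*))_i\ge-\xi\|x-x^*\|\qquad(i=1,\dots,n).
\end{equation}
Then a deterministic algorithm locates $x^*$ to within $2^{-K}$ in the maximum
norm with $(1+3\theta)K+O(n\log(n\kappa/\theta))$ queries.
\end{proposition}

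\begin{theorem}[upper bounds]\label{th:upper}
For all $n\ge2$, $\kappa\ge1$ and $K\ge2$,
\begin{equation}\label{eq:upper}
 \Na(n,\kappa,K)\le K+n\log_2K+O\bigl(n\log(n\kappa\log_2K)\bigr).
\end{equation}
In particular, $\Na\le K+O(n\log(n\kappa K))$ and $\Na=O(K+n\log(n\kappa))$.
\end{theorem}
The last two bounds also follow directly from Proposition~\ref{prop:robust}, with
$\theta=1/(4K)$ and $\theta=1/4$. For~\eqref{eq:upper} we learn a basis with
$\theta$ of order $1/\log K$, and then refine each of its $n$ vectors by about
$\log_2K$ splitting steps (Appendix~\ref{app:upper}).

On a quadratic, comparing $f(x+e_i)$ with $f(x-e_i)$ gives the sign of
$\partial_if(x)$. Hence $nK+O(n^2\log(n\kappa K))$ binary comparisons suffice for
every strongly convex quadratic. The leading term equals the lower bound $nK$
of \cite[Sect.~5.2]{AGZG}, which is attained there for separable quadratics.

\subsection{Nonlinear problems}
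\begin{theorem}[the halving rate for smooth problems]\label{th:nonlinear}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[\textup{(a)}] Let $\|F(x)-A(x-x^*)\|\le\lambda\|A\|\|x-x^*\|^2$ for all
$x$, where $\cond A\le\kappa$. Given $x_0$ with $\ninf{x_0-x^*}\le r$ and
$\lambda r\le(n\kappa)^{-C}$, a deterministic algorithm reaches error $2^{-K}r$
with $K+O(n\log(n\kappa K))$ queries.
\item[\textup{(b)}] Let $f$ be $\mu$-strongly convex on $\R^n$, with
$L$-Lipschitz gradient, $L_2$-Lipschitz Hessian and minimiser in $[-1,1]^n$. Put
$\kappa=L/\mu$. A deterministic algorithm reaches error $2^{-K}$ with
\[
 K+O(n\log K)+O\bigl(n\kappa\log(n\kappa(1+L_2/\mu))\bigr)
\]
sign queries to $\nabla f$.
\end{enumerate}
\end{theorem}
Near the root, the nonlinearity is an error of the form~\eqref{eq:robust}. One
application of Proposition~\ref{prop:robust} shrinks the box until the
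linearisation is accurate enough for a second application with $\theta=1/(4K)$.
In~(b), sign descent with geometrically decreasing steps first reaches the local
region. For fixed class parameters, a budget of $k$ queries thus gives error
$k^{O(n)}2^{-k}$.

\section{The price of an unknown matrix}\label{sec:lower}

\subsection{Different matrices rarely share a transcript}
With $k$ queries there are $2^{nk}$ transcripts, and about $2^{nK}$ are needed to
tell the targets apart. To improve on $k\ge K$, we show that a fast algorithm
cannot help telling the matrices apart too. The relevant distance between two
matrices must not depend on the aspect of the current box, since the algorithm
controls that aspect.

\begin{definition}[separation]\label{def:sep}
A pair $(A,A')$ of nonsingular matrices is \emph{$\eta$-separated} if
$B=A'A^{-1}$ satisfies $|B_{ij}B_{ji}|>\eta^2|B_{ii}B_{jj}|$ for some $i\ne j$.
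A family is $\eta$-separated if any two of its members are, in at least one order.
\end{definition}

Fix $A$ and a deterministic algorithm. In the coordinates $y=Ax^*$, each query
compares every $y_i$ with a threshold. The transcripts of length $k$ therefore
partition a box $Q$ of values of $y$, up to a null set, into at most $2^{nk}$ open
boxes, which we call \emph{cells}. A cell is \emph{shared} with $A'$ if it
contains a point $Ax^*$ for which $A'(x-x^*)$ produces the same $k$ answers.

\begin{lemma}[shared cells]\label{lem:shared}
Let $0<\eta\le1$, let $(A,A')$ be $\eta$-separated, and put
$\ell=\lceil19+3\log_2(n/\eta)\rceil$. For every box $Q$ and every deterministic
algorithm with $k$ queries,
\begin{equation}\label{eq:shared}
 \sum_{\text{shared cells }Q'}\sqrt{\vol Q'/\vol Q}\ \le\
 2^{nk/2}\,(1-\eta/128)^{\lfloor k/\ell\rfloor}.
\end{equation}
\end{lemma}
The sum over all cells is at most $2^{nk/2}$, with equality for exact halving. An
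off-centre query loses a constant factor. At a nearly central query, the two
matrices give different answers on a fraction of order $\eta$ of the box. Unless
the next $\ell$ queries are wasteful, they produce cells small enough to isolate
that region, and those cells are not shared.

\begin{proposition}[counting matrices]\label{prop:count}
Let $0<\eta\le1$, and let $\Fam$ be a finite $\eta$-separated family of matrices
with condition numbers at most $\kappa$. With $\ell$ as above, suppose that
\begin{equation}\label{eq:long}
 \eta\lfloor K/\ell\rfloor\ge256\log\bigl(2|\Fam|(n\kappa)^n\bigr).
\end{equation}
An algorithm that reaches error $2^{-K}$ with probability at least $1/2$ for every
$A\in\Fam$ and $x^*\in[-1,1]^n$ needs at least $K+n^{-1}\log_2(|\Fam|/4)$ queries.
\end{proposition}

\subsection{Matching bounds}
It remains to construct large separated families. Ill-conditioning helps, because
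$A^{-1}$ magnifies the difference $A'-A$. We use Hessians with about $n/2$ small
eigenvalues whose eigenvectors are not coordinate vectors.

\begin{theorem}[sharp complexity]\label{th:sharp}
There are absolute constants $c,C>0$ such that, for $n\ge2$, $\kappa\ge8$ and
$K\ge C(n^2\log\kappa)^2$,
\[
 K+c\,n\log(\kappa K)\le\Nq(n,\kappa,K)\le\Na(n,\kappa,K)\le K+C\,n\log(\kappa K).
\]
\end{theorem}

\begin{theorem}[the second-order term]\label{th:coefficient}
Fix $n\ge2$ and $\kappa>1$. As $K\to\infty$, with constants depending on $n$
and $\kappa$,
\begin{gather*}
 (n-1)\log_2K-O(\log\log K)\le\Na-K\le n\log_2K+O(\log\log K),\\
 \Nq-K\ge\tfrac12(n-1)\log_2K-O(\log\log K).
\end{gather*}
\end{theorem}
For $\kappa=1$, halving gives $\Nq=K$. For any $\kappa>1$, no algorithm guarantees
error $O(2^{-k})$ after $k$ queries. The proofs for this section are in
Appendix~\ref{app:lower}.

\section{Conditioning at moderate accuracy}\label{sec:moderate}

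Theorem~\ref{th:sharp} needs a long run. When $K$ is small, the term
$n\log\kappa$ dominates the upper bound, and we need a different argument.

\begin{theorem}[the cost of the first digits]\label{th:moderate}
There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$,
$\kappa\ge n^{64}$ and $K\ge6\log_2n$,
\[
 \Nq(n,\kappa,K)\ge c\,\frac{n\log\kappa}{\log(n\log\kappa)}.
\]
\end{theorem}
Since also $\Nq\ge K$, the bound $O(K+n\log\kappa)$ is optimal throughout this
range up to the factor $\log(n\log\kappa)$. The hard instance has two blocks of
variables $u,v\in\R^m$:
\begin{equation}\label{eq:masked}
 f(u,v)=\tfrac12\|u-v\|^2+\tfrac{t^2}2\bigl(u^\top\Gamma u-v^\top\Gamma v\bigr)
        +t^3\bigl(\tfrac12u^\top Mu-u_1\bigr),\qquad t=\kappa^{-1/4}.
\end{equation}
The first term keeps $u$ close to $v$, where the random matrix $\Gamma$ cancels.
The minimiser is therefore governed by $M$. In each individual derivative,
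however, $\Gamma$ is much larger than $tM$. An algorithm must learn about
$\log\kappa$ digits of $\Gamma$ in a direction before the signs depend on $M$ in
that direction. We make this precise by simulating $k$ sign queries with
$O(k\log(nk)/\log\kappa)$ exact products with $M$. The following lemma then
applies.

\begin{lemma}[exact products]\label{lem:wishart}
Let $m\ge20$ and $M=W^\top W$, where $W$ is an $m\times m$ matrix of independent
standard Gaussians. An algorithm that computes at most $m/2$ adaptively chosen
products $Mq$ estimates $(M^{-1})_{11}$ to within $\epsilon$ with probability at
most $e^{10}\epsilon$.
\end{lemma}
Appendix~\ref{app:moderate} proves the lemma and the theorem.

\section{Discussion and conclusions}\label{sec:discussion}

Diagonal dominance marks the limit of splitting along fixed axes, but it does not
limit the sign oracle. Once the axes may be learned, every nonsingular linear
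system can be solved at one digit per query, and so can every smooth strongly
convex problem with Lipschitz Hessian. For quadratics, dimension and conditioning
enter only through the additive term in~\eqref{eq:main}. We leave three matters
open.

\paragraph{The remaining gaps.}
The coefficient of $\log_2K$ lies in $[n-1,n]$ for general systems and in
$[(n-1)/2,n]$ for quadratics. We do not know whether symmetry reduces it. Nor do
we know whether the denominator in Theorem~\ref{th:moderate} can be removed.

\paragraph{Arithmetic and the query domain.}
The learning phase computes centroids, searches over subsets, and queries points
at a distance polynomial in $n\kappa$ from the initial box. We make no claim about
its practical speed. The complexity with all queries confined to the box may be
different.

\paragraph{The global nonlinear phase.}
The last term in Theorem~\ref{th:nonlinear}(b) is roughly linear in $\kappa$,
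whereas the dependence for quadratics is logarithmic. Our lower bounds use only
quadratics and do not decide how much of this term is necessary.

\appendix

\section{Learning the rows: proofs}\label{app:learn}

\begin{lemma}[a nearly central cut]\label{lem:cut}
Let $V\subset\R^m$ be a convex body with centroid $b$, let $\|q\|=1$ and
$\tau>0$, and suppose that
\begin{equation}\label{eq:useful}
 |\ip bq|+2\tau\le\frac{h}{10m},\qquad h=\max_{a\in V}|\ip aq|.
\end{equation}
Then $\vol\{a\in V:s\ip aq\ge-2\tau\}\le\frac34\vol V$ for both signs $s$.
\end{lemma}
\begin{proof}
The width $w$ of $V$ along $q$ is at least $0.9h$. A section orthogonal to $q$ is
the base of two cones in $V$ of total height $w$, so its $(m-1)$-volume is at most
$m\vol V/w$. The set in question is covered by the half-space
$s\ip{a-b}q\ge0$ and a slab of thickness at most $h/(10m)$. The slab contains at
most $1/9$ of the volume. By Gr\"unbaum's theorem~\cite{Grunbaum}, a half-space
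whose boundary passes through the centroid contains at most $1-1/e$ of it.
Finally, $1-1/e+1/9<3/4$.
\end{proof}

We also need a random direction in a subspace $U\subseteq\R^m$ of dimension
$d\ge1$. Let $q$ be $d^{-1/2}$ times the sum of an orthonormal basis of $U$ with
independent random signs. Write $\Pi_U$ for the orthogonal projector onto $U$.
Then $\E\ip vq^2=\|\Pi_Uv\|^2/d$ and $\E\ip vq^4\le3(\E\ip vq^2)^2$. The
Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
 \Prob\bigl\{|\ip vq|\ge\|\Pi_Uv\|/(2\sqrt m)\bigr\}\ge3/16.
\end{equation}
If $U=\{0\}$, take any unit vector $q$.

\subsection*{Proof of Lemma~\ref{lem:half}}
Start with each $V_i$ equal to the ball of radius $2$ about the origin. After a
unit query $q$ with answer $s$, intersect $V_i$ with
$\{a:s_i\ip aq\ge-2\tau\}$. Then $V_i$ always contains the ball of radius $\tau$
about $a_i$. Let $b_i$ be the current centroid of $V_i$. Call row $i$
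\emph{finished} if every point of $V_i$ is within $\eta$ of $\R b_i$. Stop when at
least $m/2$ rows are finished.

Call a query \emph{useful} for row $i$ if~\eqref{eq:useful} holds for $V_i$. The
algorithm can test this condition. We claim that, until it stops, some query is
useful for at least $3m/256$ rows. The algorithm makes such a query. By
Lemma~\ref{lem:cut}, $\sum_i\log\vol V_i$ then decreases by at least
$(3m/256)\log(4/3)$. The total decrease is at most $m^2\log(2/\tau)$, so the claim
implies the lemma.

Let $X$ be the set of unfinished rows, so that $|X|>m/2$, and put
$\delta=\sigma/(40m^2)$. Choose $Y\subseteq X$ to maximise $\delta^{-|Y|}$ times
the $|Y|$-dimensional volume of the parallelepiped spanned by $(b_j)_{j\in Y}$.
The empty set has value $1$, so the chosen vectors are independent. Comparing $Y$
with the sets obtained by deleting or adding one index gives
\begin{equation}\label{eq:maxvol}
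 \begin{aligned}
 \dist\bigl(b_j,\operatorname{span}(b_l:l\in Y\setminus\{j\})\bigr)&\ge\delta&&(j\in Y),\\
 \dist\bigl(b_j,\operatorname{span}(b_l:l\in Y)\bigr)&\le\delta&&(j\in X).
 \end{aligned}
\end{equation}

\emph{Case A: $|Y|\ge m/4$.} Let $S$ be a uniformly random subset of $Y$, and let
$q$ be a random direction in $U=\{b_j:j\in S\}^\perp$. Fix $i\in Y$ and choose
$v\in V_i$ with $\dist(v,\R b_i)>\eta$. Write $v=\sum_{j\in Y}c_jb_j+v^\perp$,
with $v^\perp$ orthogonal to all $b_j$, $j\in Y$. Since $\|b_j\|\le2$,
\[
 \eta<\|v^\perp\|+2\sum_{j\in Y\setminus\{i\}}|c_j|.
\]
One possibility is $\|v^\perp\|\ge\eta/m$, and then $\|\Pi_Uv\|\ge\eta/m$ for
every $S$. The other is $|c_j|\ge\eta/(2m)$ for some $j\ne i$, and then
\eqref{eq:maxvol} gives $\|\Pi_Uv\|\ge\eta\delta/(2m)$ whenever $j\notin S$. In
both cases, with probability at least $1/4$ we have $i\in S$ and
$\|\Pi_Uv\|\ge\eta\delta/(2m)$. By~\eqref{eq:PZ}, with probability at least $3/64$
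\[
 \ip{b_i}q=0,\qquad |\ip vq|\ge\frac{\eta\delta}{4m^{3/2}}\ge20m\tau,
\]
and $q$ is useful for row $i$. The expected number of such rows is at least
$3m/256$.

\emph{Case B: $|Y|<m/4$.} Let $q$ be a random direction in
$U=\{b_j:j\in Y\}^\perp$. By~\eqref{eq:maxvol}, $|\ip{b_i}q|\le\delta$ for all
$i\in X$. At most $|Y|$ rows satisfy $\|\Pi_Ua_i\|<\sigma/\sqrt m$. Otherwise
some combination $\sum c_ia_i$ of those rows with $\|c\|=1$ would lie in $U$, and
would have norm less than $\sigma$. Thus more than $m/4$ rows in $X$ have
$\|\Pi_Ua_i\|\ge\sigma/\sqrt m$. For each of them, with probability at least
$3/16$,
\[
 |\ip{a_i}q|\ge\frac\sigma{2m}=20m\delta\ge10m(\delta+2\tau).
\]
Since $a_i\in V_i$, the query is then useful for row $i$. The expected number of
such rows is at least $3m/64$. This proves the claim.\qed

\subsection*{Proof of Theorem~\ref{th:learn}}
We use induction on $m$ with $\sigma,\eta,\tau$ fixed; their restrictions remain
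valid as $m$ decreases. The case $m=0$ is empty. Apply Lemma~\ref{lem:half}, and
note that
\begin{equation}\label{eq:perp}
 i\in J,\quad q\perp b_i\quad\Longrightarrow\quad|\ip{a_i}q|\le\eta\|q\|.
\end{equation}
The projections of $a_i$ onto $\R b_i$, $i\in J$, are independent because
$\sqrt m\,\eta<\sigma$. Hence $U=\{b_i:i\in J\}^\perp$ has dimension
$m'=m-|J|\le m/2$. By~\eqref{eq:sing} and~\eqref{eq:perp}, every unit $q\in U$
satisfies $\sum_{i\notin J}\ip{a_i}q^2\ge\sigma^2+m'\eta^2$. Apply the induction
hypothesis in $U$ to the rows $\Pi_Ua_i$, $i\notin J$. It gives vectors $p_l\in U$
for $l\notin J$. By~\eqref{eq:perp}, they meet the requirements for all $m$ rows.

Now fix $j\in J$. Take a unit vector $e\in U^\perp$ orthogonal to all $b_i$ with
$i\in J\setminus\{j\}$, and set $q(z)=e+\sum_{l\notin J}z_lp_l$. The matrix
$B=(\ip{a_i}{p_l})_{i,l\notin J}$ is $(\sigma,1/4)$-dominant. By~\eqref{eq:inverse}
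there is $z^*$ with $\ninf{z^*}\le R_0:=2/\sigma$ such that
\[
 \ip{a_i}{q(z)}=(B(z-z^*))_i\qquad(i\notin J).
\]
Run~\eqref{eq:split} with $\beta=3/4$, using the answers at $q(z_k)$. We have
$1\le\|q(z_k)\|\le2m/\sigma$. As long as $R_k\ge\eta/m$, the tolerance obeys
$\tau\|q(z_k)\|\le\sigma R_k/4$, and Lemma~\ref{lem:retain} applies. After
$O(\log(1/\tau))$ steps we obtain $z$ with $\ninf{z-z^*}\le\eta/m$. The entries of
$B$ have modulus at most $1$, so $|\ip{a_i}{q(z)}|\le\eta$ for $i\notin J$. If
$m'=0$, simply take $q(z)=e$.

Put $p_j=\pm q(z)/\|q(z)\|$. The preceding bound and~\eqref{eq:perp} give
$|\ip{a_i}{p_j}|\le\eta$ for all $i\ne j$. By~\eqref{eq:sing},
$|\ip{a_j}{p_j}|\ge\sigma>\tau$, so one more query determines the orientation.
This level uses $O(m\log(1/\tau))$ queries, and the sum over levels is
geometric.\qed

\section{The upper bounds: proofs}\label{app:upper}

\subsection*{Proof of Proposition~\ref{prop:robust}}
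Put $m=n+1$ and
\[
 \bar A=\frac1{\sqrt m}\begin{pmatrix}A&-Ax^*\\0&1\end{pmatrix},\qquad
 \bar A^{-1}=\sqrt m\begin{pmatrix}A^{-1}&x^*\\0&1\end{pmatrix}.
\]
Since $\|Ax^*\|\le\sqrt n$, the rows $a_i$ of $\bar A$ have norm at most $1$.
Also $\|\bar A^{-1}\|\le2m\kappa$. The hypotheses of Theorem~\ref{th:learn}
therefore hold with
\[
 \sigma=\frac1{4m\kappa},\qquad\eta=\frac{\theta\sigma}{4m^2},\qquad
 \tau=\frac{\eta\sigma^2}{3200m^5}=\frac{\theta}{819200\,m^{10}\kappa^3}\ge4\xi.
\]

\emph{The homogeneous oracle.} Given a unit vector $q=(y,t)$, choose $t'$ with
$\tau/2\le|t'|\le1$ and $|t'-t|\le\tau/2$. Query $x=y/t'$, which has norm at most
$1/\xi$, and multiply the answer by $\sgn t'$. By~\eqref{eq:robust}, the
resulting signs satisfy
\[
 s_i\ip{a_i}{(y,t')}\ge-\xi\|y-t'x^*\|/\sqrt m\ge-2\xi\qquad(i\le n).
\]
Hence $s_i\ip{a_i}q\ge-\tau$. The sign of the last row is known without a query.

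\emph{The coordinates.} With $O(n\log(n\kappa/\theta))$ queries,
Theorem~\ref{th:learn} gives vectors $p_j=(y_j,t_j)$. For $j\le n$, the last row
shows that $|t_j|\le\sqrt m\,\eta$. Let $P$ have columns $y_1,\dots,y_n$, and put
$B=AP$. Then $B_{ij}=\sqrt m\ip{a_i}{p_j}+t_j(Ax^*)_i$, so
\begin{equation}\label{eq:B}
 B_{jj}\ge\sqrt m\,\sigma-m\eta\ge\sigma,\qquad|B_{ij}|\le2m\eta\quad(i\ne j).
\end{equation}
Thus $B$ is $(\sigma,\theta/2)$-dominant. By~\eqref{eq:inverse}, $x^*=Pz^*$ with
$\ninf{z^*}\le R_0:=2\sqrt n/\sigma$.

\emph{Splitting.} Run~\eqref{eq:split} with $\beta=(1+\theta)/2$, querying
$Pz_k$. These points have norm at most $nR_0\le1/\xi$. If
$\ninf{z_k-z^*}\le R_k$, then $\|Pz_k-x^*\|\le nR_k$, and the error allowed
by~\eqref{eq:robust} is at most $\xi nR_k\le\theta\sigma R_k/2$.
Lemma~\ref{lem:retain} therefore applies at every step. By~\eqref{eq:perdigit},
$nR_k\le2^{-K}$ after $(1+3\theta)K+O(\log(n\kappa))$ steps.\qed

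\subsection*{Proof of Theorem~\ref{th:upper}}
Signs are unchanged by normalising $\|A\|=1$. Construct $P$ and $B$ as above with
$\theta=1/(4\log_2K)$. This takes $O(n\log(n\kappa\log_2K))$ queries. For $T>0$, a
query at $Ty$ gives signs with $s_i(Ay)_i\ge-\sqrt n/T$. So the signs of $Ay$ are
available with any prescribed absolute tolerance.

Fix $j$, and let $z$ range over vectors with $z_j=0$. The equations
$(B(e_j+z))_i=0$, $i\ne j$, have a $(\sigma,\theta/2)$-dominant matrix.
By~\eqref{eq:inverse} and~\eqref{eq:B}, their solution has maximum norm at most
$1$. Run~\eqref{eq:split} with $R_0=1$, $\beta=(1+\theta)/2$ and sufficiently
large $T$. It finds $z$ within $\sigma/(16n^2K)$ of the solution in at most
\[
 (1+3\theta)\log_2(16n^2K/\sigma)+1=\log_2K+O(\log(n\kappa))
\]
steps. Put $y'_j=P(e_j+z)/n$. Since $\ninf z\le1$ and $|B_{il}|\le1$,
\[
 \|y'_j\|\le1,\qquad(Ay'_j)_j\ge\frac\sigma{2n},\qquad
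 |(Ay'_j)_i|\le\frac{\sigma}{16n^2K}\quad(i\ne j).
\]
Do this for every $j$, and let $P'$ have columns $y'_j$. Then $AP'$ is
$(\sigma/(2n),1/(8K))$-dominant. Split in these coordinates with
$R_0=4n^{3/2}/\sigma$ and $2\beta-1=1/(8K)$. By Lemma~\ref{lem:retain}
and~\eqref{eq:perdigit}, error $2^{-K}$ is reached in $K+O(\log(n\kappa))$ steps.
Adding the three costs proves~\eqref{eq:upper}.\qed

\subsection*{Proof of Theorem~\ref{th:nonlinear}}
(a) Consider $\tilde F(x)=F(x_0+rx)/(r\|A\|)$, whose root
$\tilde x=(x^*-x_0)/r$ lies in $[-1,1]^n$. It differs from
$A(x-\tilde x)/\|A\|$ by at most $\lambda r\|x-\tilde x\|^2$. For
$\|x\|\le1/\xi$ we have $\|x-\tilde x\|\le2/\xi$. Hence~\eqref{eq:robust} holds
whenever
\begin{equation}\label{eq:local}
 2\lambda r\le\xi(\theta)^2.
\end{equation}
For a sufficiently large absolute $C$, the hypothesis gives~\eqref{eq:local} with
$\theta=1/4$. Proposition~\ref{prop:robust} then reduces the radius to $r/K^2$
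with $O(\log K+n\log(n\kappa))$ queries. Since $\xi$ is linear in $\theta$, the
new radius satisfies~\eqref{eq:local} with $\theta=1/(4K)$. A second application
gains $K$ digits with $K+O(n\log(n\kappa K))$ queries.

(b) We use geometrically decreasing steps, as in subgradient
methods~\cite{Goffin}. Put
\[
 D_k=\frac{nL}2\Bigl(1-\frac1{n\kappa}\Bigr)^k,\qquad
 h_k=\frac{\sqrt{2\mu D_k}}{nL},\qquad x_0=0,\qquad x_{k+1}=x_k-h_ks_k.
\]
The gap $g_k=f(x_k)-f(x^*)$ satisfies $g_0\le D_0$. Smoothness and
$\|\nabla f(x_k)\|_1\ge\sqrt{2\mu g_k}$ give
\[
 g_{k+1}\le g_k-\frac{2\sqrt{D_kg_k}}{n\kappa}+\frac{D_k}{n\kappa}.
\]
The right-hand side is convex in $g_k$. It is at most $D_{k+1}$ both at $g_k=0$
and at $g_k=D_k$, because $n\kappa\ge2$. By induction $g_k\le D_k$, and so
$\|x_k-x^*\|^2\le2D_k/\mu$. The hypothesis of~(a) holds with $A=\nabla^2f(x^*)$
and $\lambda=L_2/\mu$. The radius $r=(n\kappa)^{-C}/(1+\lambda)$ is reached in
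$O(n\kappa\log(n\kappa(1+\lambda)))$ steps, and~(a) completes the proof.\qed

\section{The high-accuracy lower bounds: proofs}\label{app:lower}

A deterministic algorithm with a fixed budget has finitely many possible query
points. For finitely many nonsingular matrices, the targets that give a zero
component at one of these points form a null set. We discard them.

\subsection*{Proof of Lemma~\ref{lem:shared}}
A query divides side $l$ of the current cell in proportions $t_l$ and $1-t_l$,
where $0\le t_l\le1$. The square roots of the volumes of the children sum to that
of the parent multiplied by
\begin{equation}\label{eq:onestep}
 \prod_{l=1}^n\bigl(\sqrt{t_l}+\sqrt{1-t_l}\bigr)\le2^{n/2}.
\end{equation}
Divide the queries into blocks of length $\ell$. Every ancestor of a shared cell
is shared, and on each cell the next block is again a deterministic algorithm on
a box. By induction, with~\eqref{eq:onestep} for the last incomplete block, it
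suffices to treat $k=\ell$.

If the first query has some $t_l\notin[1/4,3/4]$, the product
in~\eqref{eq:onestep} is at most $0.97\cdot2^{n/2}$, and~\eqref{eq:shared}
follows. So assume that all $t_l\in[1/4,3/4]$.

Let $x$ be the first query point. Use the coordinates $u=A(x-x^*)$, each rescaled
by a positive factor so that $Q$ becomes a unit cube. This cube contains
$[-1/4,1/4]^n$. The first answers under $A$ and $A'$ are $\sgn u$ and $\sgn Bu$,
where $B$ is $A'A^{-1}$ with rescaled columns. Rescaling preserves the separation
inequality, so some row $i$ has $\max_{l\ne i}|B_{il}|>\eta|B_{ii}|$. Multiply
that row by a positive number so that this maximum is $1$. Then
$|B_{ii}|<1/\eta$.

For $u$ uniform on the cube, $Z=\sum_{l\ne i}B_{il}u_l$ is independent of $u_i$
and has density at most $1$. Hence the set
\[
 E=\bigl\{u:\ |Z|\ge1/4,\ \ -u_i\sgn Z\in[\eta/16,\eta/8]\bigr\}
\]
has volume at least $\eta/32$. On $E$ we have $(Bu)_i\sgn Z\ge1/8$. Put
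$\zeta=\eta/(32n)$. Moving every coordinate by at most $\zeta$ changes $(Bu)_i$
by at most $(n+1/\eta)\zeta\le1/16$ and preserves the sign of $u_i$. So the two
first answers differ at every point within maximum-norm distance $\zeta$ of $E$.

A shared cell with all sides at most $\zeta$ is therefore disjoint from $E$. There
are at most $2^{n\ell}$ cells. By the Cauchy--Schwarz inequality, shared cells of
this kind contribute at most
\[
 2^{n\ell/2}\sqrt{1-\eta/32}\le2^{n\ell/2}(1-\eta/64).
\]
A cell with sides $w_1,\dots,w_n$ and $w_l>\zeta$ contributes at most
$\zeta^{-1/2}w_l\prod_{j\ne l}\sqrt{w_j}$. As in~\eqref{eq:onestep}, the sum of
$w_l\prod_{j\ne l}\sqrt{w_j}$ over all cells grows by a factor of at most
$2^{(n-1)/2}$ per query. The cells with a long side thus contribute at most
\[
 n\zeta^{-1/2}2^{(n-1)\ell/2}\le2^{n\ell/2}\eta/128,
\]
because $2^\ell\ge2^{19}n^3/\eta^3$. Adding the two contributions completes the
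proof.\qed

\subsection*{Proof of Proposition~\ref{prop:count}}
Let $\Prob$ be the uniform distribution of $x^*$ on $[-1,1]^n$, and let $k$ be the
budget. Fix the random seed so that the success probability, averaged over $x^*$
and $A\in\Fam$, is at least $1/2$. For $\pi\in\{-1,+1\}^{nk}$, let $G_{A,\pi}$ be
the set of targets on which the algorithm, run with $A$, sees $\pi$ and succeeds.
The output depends only on $\pi$. Hence
\[
 \sum_{A,\pi}\Prob(G_{A,\pi})\ge\frac{|\Fam|}2,\qquad
 \Prob\Bigl(\bigcup_AG_{A,\pi}\Bigr)\le2^{-nK}.
\]
Put $\Lambda=2^{n(k-K)}$. These inequalities give $\Lambda\ge1/2$, and so $k\ge K$
because $n\ge2$. Bonferroni's inequality also gives
\begin{equation}\label{eq:bonferroni}
 \frac{|\Fam|}2\le\Lambda+\sum_{\{A,A'\}}\sum_\pi\Prob(G_{A,\pi}\cap G_{A',\pi}).
\end{equation}

Order a pair so that $(A,A')$ is separated, normalise $\|A\|=1$, and take
$Q=[-\sqrt n,\sqrt n]^n$, which contains $Ax^*$. A term of the inner sum vanishes
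unless the cell $Q_\pi$ is shared. Since $|\det A|\ge\kappa^{-n}$, the term is at
most $(n\kappa)^n\vol Q_\pi/\vol Q$. It is also at most $2^{-nK}$, and hence at
most the geometric mean of these bounds. By Lemma~\ref{lem:shared}
and~\eqref{eq:long}, the inner sum is at most
\[
 (n\kappa)^{n/2}\sqrt\Lambda\,e^{-\eta\lfloor K/\ell\rfloor/128}
 \le\frac{\sqrt\Lambda}{4|\Fam|^2}.
\]
Now~\eqref{eq:bonferroni} gives $|\Fam|/2\le\Lambda+\sqrt\Lambda/8\le2\Lambda$,
which is the assertion.\qed

\subsection*{Proof of Theorem~\ref{th:sharp}}
The upper bound follows from Theorem~\ref{th:upper}, since $K\ge n$. For the lower
bound put $m=\lfloor n/2\rfloor$, $\nu=\sqrt{2/\kappa}\le1/2$ and $\eta=K^{-1/3}$.
We may assume $\eta<1/16$. Let $\Gamma$ range over the symmetric $m\times m$
matrices whose entries are integer multiples of $16\nu\eta$ of modulus at most
$1/(9m)$. Define
\[
 G=\begin{pmatrix}I&\Gamma\\\Gamma&I\end{pmatrix},\qquad
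 T=\begin{pmatrix}I&\nu I\\-I&\nu I\end{pmatrix},\qquad
 T^{-1}=\frac12\begin{pmatrix}I&-I\\I/\nu&I/\nu\end{pmatrix},\qquad H=TGT^\top.
\]
The spectrum of $H$ lies in $[16\nu^2/9,\,20/9]$, so $H$ is positive definite and
$\cond H\le\kappa$. For odd $n$, append a diagonal entry $2$. Let $\Fam$ be the
resulting family.

\emph{Separation.} Let $\Delta=\Gamma'-\Gamma\ne0$, let $\Delta_{ij}$ be an entry
of largest modulus, and put $\alpha=|\Delta_{ij}|/\nu\ge16\eta$. Then
\[
 H'H^{-1}=I+\frac1{2\nu}
 \begin{pmatrix}(1+\nu^2)\Delta&(1-\nu^2)\Delta\\-(1-\nu^2)\Delta&-(1+\nu^2)\Delta\end{pmatrix}
 +T(G'-G)(G^{-1}-I)T^{-1}.
\]
By the Neumann series, the absolute column sums of $G^{-1}-I$ are at most $1/8$.
Those of $T^{-1}$ are at most $1/\nu$, and the absolute row sums of $T$ are at
most $2$. Every entry of the last term therefore has modulus at most $\alpha/4$.
It follows that the entries $(i,m+j)$ and $(m+j,i)$ of $H'H^{-1}$ have modulus at
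least $3\alpha/8-\alpha/4=\alpha/8$. The diagonal entries have modulus at most
$1+\alpha$. The pair is $\eta$-separated because
\[
 \frac{\alpha}{8(1+\alpha)}\ge\frac{2\eta}{1+16\eta}>\eta.
\]

\emph{Size.} Each entry of $\Gamma$ takes at least
$1/(144m\nu\eta)\ge\sqrt\kappa\,K^{1/3}/(102n)$ values. Since $n\le(K/C)^{1/4}$,
this is at least $(\kappa K)^{1/12}$ for large $C$. Each entry takes at most
$\kappa K$ values, and there are $m(m+1)/2\ge n^2/9$ free entries. Thus
\[
 \frac{n^2}{108}\log(\kappa K)\le\log|\Fam|\le n^2\log(\kappa K).
\]
The left-hand side of~\eqref{eq:long} is of order $K^{2/3}/\log K$. The right-hand
side is $O(n^2\log(\kappa K))=O(\sqrt K\log K)$. So~\eqref{eq:long} holds for
large $C$, and Proposition~\ref{prop:count} gives
$\Nq\ge K+(n/108)\log_2(\kappa K)-1$. For large $C$ the last term is
absorbed.\qed

\subsection*{Proof of Theorem~\ref{th:coefficient}}
The upper bound is~\eqref{eq:upper}. In this proof, constants depend on $n$ and
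$\kappa$. Consider the matrices with unit diagonal and off-diagonal entries in
$[-\gamma,\gamma]$. Choose $\gamma>0$ so small that any two such matrices $A,A'$
have the following properties. First, $\|A-I\|<1$ and $\cond A\le\kappa$. Second,
the entries of $B=A'A^{-1}$ have modulus at most $2$. Third, the absolute column
sums of $A^{-1}-I$ are at most $1/8$, and the principal minors of $A^{-1}$ are at
least $1/2$. Put $\eta=(\log K)^3/K$. For large $K$, condition~\eqref{eq:long}
then holds for every family of size at most $K^{n^2}$.

\emph{General matrices.} Fix $A$. The map from the off-diagonal entries of $A'$
to those of $B$ is affine. On each row it acts by a principal submatrix of
$A^{-1}$, so its Jacobian is at least $2^{-n}$. If $(A,A')$ is not separated, then
$|B_{ij}B_{ji}|\le4\eta^2$ for all $i<j$. In $[-2,2]^2$ each of these conditions
defines a set of area $O(\eta^2\log(1/\eta))$. Thus $A$ excludes a set of matrices
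$A'$ of measure $O\bigl((\eta^2\log(1/\eta))^{n(n-1)/2}\bigr)$. Greedy selection
gives a separated family with
\[
 \log_2|\Fam|=n(n-1)\log_2K-O(\log\log K).
\]

\emph{Symmetric matrices.} Take all symmetric matrices of the above form whose
off-diagonal entries are integer multiples of $4\eta$. They are positive definite.
Let $\Delta=A'-A\ne0$ have an entry $\Delta_{ij}$ of largest modulus; necessarily
$i\ne j$. From $B=I+\Delta+\Delta(A^{-1}-I)$ we get
$|B_{ij}|,|B_{ji}|\ge\frac78|\Delta_{ij}|>2\eta$. The family is therefore
separated, and $\log_2|\Fam|=\frac12n(n-1)\log_2K-O(\log\log K)$.

In both cases Proposition~\ref{prop:count} gives the stated bound.\qed

\section{The moderate-accuracy lower bound: proofs}\label{app:moderate}

\subsection*{Proof of Lemma~\ref{lem:wishart}}
Call $S$ a Wishart matrix of order $d$ if it has the law of $W^\top W$ for a
$d\times d$ standard Gaussian matrix $W$. We use three standard facts
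\cite[Sect.~3.2]{Muirhead}. The law of $S$ is invariant under orthogonal
conjugation. For fixed $r$, the variable $r^\top S^{-1}r$ has the law of
$\|r\|^2/\chi^2_1$. Finally,
\begin{equation}\label{eq:bartlett}
 S=\begin{pmatrix}\chi^2&\chi g^\top\\\chi g&gg^\top+S'\end{pmatrix},
\end{equation}
where $\chi^2\sim\chi^2_d$, $g\sim\mathcal N(0,I_{d-1})$ and a Wishart matrix $S'$
of order $d-1$ are independent.

We may assume that the algorithm is deterministic and makes exactly
$\lfloor m/2\rfloor$ orthonormal queries. After $j$ queries, let $S$ be the Schur
complement of $M$ on the orthogonal complement of the queried vectors. Then $M$ is
the sum of a known matrix and $0\oplus S$. We claim, as in~\cite{BHSW}, that $S$
is conditionally Wishart of order $d=m-j$. We also claim that
\[
 (M^{-1})_{11}=\alpha+r^\top S^{-1}r
\]
with $\alpha$ and $r$ known. Initially $\alpha=0$ and $r=e_1$. For the next query,
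rotate so that it is the first basis vector of the complement. It reveals exactly
$\chi$ and $g$ in~\eqref{eq:bartlett}. Writing $r=(r_1,\bar r)$, block inversion
proves both claims with
\[
 S\leftarrow S',\qquad\alpha\leftarrow\alpha+r_1^2/\chi^2,\qquad
 r\leftarrow r'=\bar r-r_1g/\chi.
\]

To control $\|r\|$, let $X\sim\mathcal N(a,I_p)$ with $p\ge5$. Then $\|X\|^2$ is
$\chi^2_{p+2J}$ with $J$ Poisson of mean $\|a\|^2/2$, so
$\E\|X\|^{-2}=\E(p-2+2J)^{-1}$. Shifting the Poisson index gives
$\|a\|^2\E\|X\|^{-2}=\E[2J/(p-4+2J)]$. Therefore
$(\|a\|^2+p-4)\E\|X\|^{-2}\le1$. Apply this with $p=d-1$, after scaling and
conditionally on $r$ and $\chi$. The resulting bound is concave in $\chi^2$, so
Jensen's inequality gives
\[
 \E\bigl[\|r'\|^{-2}\mid r\bigr]
 \le\E\,\frac1{\|\bar r\|^2+(d-5)r_1^2/\chi^2}
 \le\frac d{d-5}\,\|r\|^{-2}\le\Bigl(1+\frac{20}m\Bigr)\|r\|^{-2}.
\]
At the end, $\E\|r\|^{-2}\le e^{10}$. The density of $1/\chi_1^2$ is less than
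$1/2$. Given the answers, an interval of length $2\epsilon$ therefore contains
$(M^{-1})_{11}$ with probability at most $\epsilon\|r\|^{-2}$. Taking expectations
completes the proof.\qed

\subsection*{Proof of Theorem~\ref{th:moderate}}
\paragraph{The instance.}
Let $m=\lfloor n/2\rfloor$ and use~\eqref{eq:masked}, adding $x_n^2/2$ if $n$ is
odd. Take $M$ as in Lemma~\ref{lem:wishart}. Let $\Gamma$ be an independent GOE
matrix: it is symmetric, with independent centred Gaussian entries of variance $1$
above the diagonal and $2$ on it. With probability at least $1-3/m$,
\begin{equation}\label{eq:good}
 \|\Gamma\|\le m^2,\qquad\|M\|\le m^3,\qquad\|M^{-1}\|\le m^5.
\end{equation}
The first two bounds follow from Markov's inequality for $\tr\Gamma^2$ and
$\tr M$. For the third, each diagonal entry of $M^{-1}$ has law $1/\chi_1^2$ and
exceeds $m^4$ with probability at most $m^{-2}$.

Assume~\eqref{eq:good}, and recall that $t\le n^{-16}$. Put
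$V=(I-t^2\Gamma)^{-1}$ and $M'=M-t\Gamma^2V$. Since
$V=I+t^2\Gamma+t^4\Gamma^2V$, completing the square gives
\[
 f(u,v)=\tfrac12(v-Vu)^\top V^{-1}(v-Vu)+t^3\bigl(\tfrac12u^\top M'u-u_1\bigr).
\]
Here $I/2\preceq V\preceq2I$ and $\|M'-M\|\le2tm^4$, so $M'\succeq I/(2m^5)$. Also
$\|u\|^2+\|v\|^2\le9\|u\|^2+2\|v-Vu\|^2$. The spectrum of the Hessian therefore
lies in $[t^3/(18m^5),3]$, and its condition number is at most $t^{-4}=\kappa$.
The minimiser is $u^*=(M')^{-1}e_1$, $v^*=Vu^*$. Its coordinates have modulus at
most $4m^5\le n^5$, and
\[
 |u_1^*-(M^{-1})_{11}|\le4tm^{14}\le1/m.
\]
After dilation by $n^5$, this is an instance of Definition~\ref{def:N}. Since
$2^{-K}\le n^{-6}$, a valid algorithm estimates $(M^{-1})_{11}$ to within $2/m$
with probability at least $1/2$ on each such instance.

Suppose that its budget satisfies $1\le k\le c\,n\log\kappa/\log(n\log\kappa)$.
Put $\delta=(100nk)^{-2}$ and $\rho=t^{1/4}$. For small $c$ and large $n_0$,
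\begin{equation}\label{eq:parameters}
 \sqrt t\,m^3\le\delta,\qquad
 \frac{2k\log(1/\delta)}{\log(1/\rho)}=\frac{64k\log(100nk)}{\log\kappa}\le\frac m2.
\end{equation}
The first inequality uses $k\le n\log\kappa$ and
$\kappa^{1/8}\ge n^7\kappa^{1/64}$.

\paragraph{Generating the mask gradually.}
We build a simulator that has access to products with $M$ and generates $\Gamma$
itself. Its state is a symmetric matrix $\hat\Gamma$ and an $m\times d$ matrix $S$
of full column rank. Initially $\hat\Gamma=0$ and $S=I$.

Let $D$ be a $d\times d'$ matrix with $\|D\|\le1$, and let $\Delta,\Delta'$ be GOE
matrices of orders $d,d'$. For symmetric $L$, the variances of $\tr(L\Delta)$ and
$\tr(LD\Delta'D^\top)$ are $2\|L\|_F^2$ and $2\|D^\top LD\|_F^2$. The second is no
larger than the first. Hence there is a centred Gaussian symmetric matrix
$\Delta_0$, independent of $\Delta'$, such that $\Delta_0+D\Delta'D^\top$ has the
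law of $\Delta$. To \emph{refine by $D$} means to sample a fresh $\Delta_0$ and set
\[
 \hat\Gamma\leftarrow\hat\Gamma+S\Delta_0S^\top,\qquad S\leftarrow SD.
\]
After the last refinement, define $\Gamma=\hat\Gamma+S\Delta S^\top$ with a fresh
GOE matrix $\Delta$. By backward induction, at every stage the law of $\Gamma$,
given $M$, the algorithm's seed and the past, is that of
$\hat\Gamma+S\Delta S^\top$ for the current state. This holds even though the
matrices $D$ are chosen adaptively. In particular, $\Gamma$ is a GOE matrix
independent of $M$ and of the seed.

\paragraph{Answering a query.}
Both $t^{-2}\nabla_uf$ and $t^{-2}\nabla_vf$ have the form
\[
 X=a+\Gamma q+\iota\,tMq,\qquad\iota\in\{0,1\},
\]
where $a$ and $q$ are determined by the query point. So the simulator must answer
$2k$ requests for $\sgn X$. Let $\Pi$ be the orthogonal projector onto the range of
$S$. Before each request, the singular values of $S$ lie in $[\rho,1]$, and $M$ has
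been applied to a basis of $\ker\Pi$. By symmetry of $M$, the simulator then knows
$M-\Pi M\Pi$. It proceeds as follows.
\begin{enumerate}
\item If $S^\top q\ne0$, put $w=S^\top q/\|S^\top q\|$ and refine by
$D=I-(1-\delta)ww^\top$. This leaves $\Pi$ unchanged.
\item Return the signs of $X'=a+\hat\Gamma q+\iota\,t(M-\Pi M\Pi)q$.
\item Apply $M$ to each left singular vector of $S$ whose singular value is below
$\rho$. Delete these directions by refining by the matrix whose columns are the
other right singular vectors.
\end{enumerate}
The product of the singular values of $S$ starts at $1$ and never exceeds $1$.
Step~1 multiplies it by $\delta$ or leaves it unchanged. Each deletion multiplies
it by more than $1/\rho$. By~\eqref{eq:parameters}, the simulator uses at most
$m/2$ products with $M$.

\paragraph{The answers are correct with high probability.}
Condition on $M$ with $\|M\|\le m^3$, on the seed, and on the history before a
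request. Let $S$ be the state before step~1, fix a coordinate $i$, and put
$h=\|S^\top e_i\|\|S^\top q\|$. For a GOE matrix,
\[
 \operatorname{Var}(y^\top\Delta z)=\|y\|^2\|z\|^2+\ip yz^2.
\]
Thus $X_i$ is Gaussian with variance at least $h^2$. With $\hat\Gamma$ taken after
step~1,
\[
 X_i-X'_i=e_i^\top(\Gamma-\hat\Gamma)q+\iota\,t\,(\Pi e_i)^\top M\,\Pi q.
\]
Step~1 shortens $S^\top q$ by the factor $\delta$, so the first term is a centred
Gaussian of variance at most $2\delta^2h^2$. The second has modulus at most
$t\|M\|h/\rho^2\le\delta h$, by~\eqref{eq:parameters}. Hence
$\E|X_i-X'_i|\le3\delta h$. If $h=0$, the two values coincide almost surely.
Otherwise their signs differ with probability at most
\[
 \Prob\{|X_i|\le\sqrt\delta\,h\}+\Prob\{|X_i-X'_i|\ge\sqrt\delta\,h\}\le4\sqrt\delta.
\]
There are at most $nk$ simulated signs. Given $M$ with $\|M\|\le m^3$, all of them
are correct with probability at least $1-4nk\sqrt\delta=0.96$. In that event the
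simulated run is the true run on~\eqref{eq:masked}.

The simulator therefore estimates $(M^{-1})_{11}$ to within $2/m$ with probability
at least $1/2-3/m-0.04$, using at most $m/2$ products. Lemma~\ref{lem:wishart}
bounds this probability by $2e^{10}/m$. For large $n_0$ this is a
contradiction.\qed

\end{document}
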